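# False discovery rate control under block dependence: replacing the Benjamini–Yekutieli logarithm by its $m$th root

Claude

*Autonomous unpublished manuscript*

**Abstract**

Test statistics in genetics can often be treated as independent between chromosomes, while little can be assumed within a chromosome. The Benjamini–Hochberg procedure need not control the false discovery rate (FDR) in this model, and the standard remedy divides its level by a logarithm. We determine how much of this penalty is necessary. For known independent blocks of at most $D$ hypotheses, with arbitrary dependence inside each, we construct a randomised procedure that controls the FDR at $\alpha$ in finite samples. On every dataset, it rejects each list of hypotheses that passes the Benjamini–Hochberg criterion at level $\alpha/\{60(1+\log D)^{1/m}\}$ and has at most a fraction $1/m$ of its members in any one block. For large equal blocks and $\alpha\le 1/2$, no valid procedure improves on this order, even if it need only make one rejection when such a list exists. As $D$ grows, the optimal penalty tends to one exactly when $m/\log\log D\to\infty$. The procedure extends to overlapping neighbourhoods. If null p-values remain valid given a covariate, a variant competes with all monotone covariate-dependent rejection regions once $m$ is large compared with $\log n$.

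**KEYWORDS**
Benjamini–Yekutieli correction, block dependence, conditional false discovery rate, dependency graph, false discovery rate, lower bound

## 1 | INTRODUCTION

The $n$ p-values in a high-dimensional association study are seldom independent, and their joint distribution is seldom known. The analyst often does know where dependence stops: at the end of a chromosome, for instance, or the edge of an assay plate. We ask what this knowledge is worth for control of the false discovery rate (FDR).

The two extremes are well understood. Under independence, the procedure of Benjamini and Hochberg (1995), abbreviated B-H, controls the FDR at its nominal level. Under arbitrary dependence, it does so once the level is divided by $1+1/2+\dots+1/n\approx\log n$ (Benjamini and Yekutieli, 2001), and this factor is sharp (Guo and Rao, 2008). Procedures for independent blocks or dependency graphs avoid the factor (Guo and Sarkar, 2020; Nguyen and Fithian, 2025). However, they can reject nothing on data for which B-H rejects everything at a far stricter level.

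Liley and Wallace (2021) meet this problem in their work on the conditional false discovery rate (cFDR). They fit covariate-dependent rejection regions for each block using the other blocks, obtain an adjusted p-value, or 'v-value', for each hypothesis, and apply B-H. FDR control in the last step is supported by simulation. Their device of leaving a block out is our starting point. We leave out the block with most discoveries, then the next, and so on, and multiply the margins by which the remaining discoveries pass the B-H criterion.

Our main result is that this product gives a randomised procedure with finite-sample FDR control and the best possible order of guarantee. Suppose that blocks have size $D$ and that no block holds more than a fraction $1/m$ of a list of discoveries. For large $D$ and $\alpha\le1/2$, the necessary and sufficient penalty on the B-H level is of order

$$(\log D)^{1/m}.$$

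A second block thus reduces the logarithm to its square root, and a third to its cube root. The blocks may be far larger than the list of discoveries. We also (a) find the sharp asymptotic penalty when the blocks far outnumber $m$ and $\log m=o(\log\log D)$, (b) determine its order for uneven lists over a fixed number of blocks, and (c) allow the rejection region to be learnt from a covariate.

After an example and some definitions, we present the procedure and its guarantees in Section 3. Section 4 compares it with earlier work, and Section 5 gives the matching lower bounds. Longer proofs are in the Appendix.

### 1.1 | Motivating example

Consider an idealised genetic study with 22 independent chromosomes, each carrying 45,000 hypotheses. Suppose that B-H finds about a thousand associations, divided evenly between chromosomes. If nothing is assumed within chromosomes, the Benjamini–Yekutieli correction divides the level by 14.4.

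The correction guards against many null p-values falling together just below a threshold. This can happen at any of logarithmically many scales. To imitate the observed list, though, it would have to happen on many chromosomes at the same scale, which independence makes much less likely. We turn this observation into a guarantee, and return to the example in Section 5.4.

## 2 | REVIEW OF THE TESTING PROBLEM

### 2.1 | Definitions

Let $P_1,\dots,P_n$ be p-values, with observed values $p_1,\dots,p_n$, and let $\mathcal H_0$ be the set of true null hypotheses. A procedure returns a rejection set $R$, and

$$\mathrm{FDR}=E\left(\frac{|R\cap\mathcal H_0|}{\max(1,|R|)}\right).$$

The expectation includes any randomisation in the procedure. Throughout, $0<\alpha<1$.

Each hypothesis $i$ has a known neighbourhood $N_i\ni i$, with $|N_i|\le D$. We assume that

$$\Pr(P_i\le t\mid P_j:j\notin N_i)\le t\qquad(i\in\mathcal H_0,\ t\ge0).\tag{1}$$

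The main example is the *block model*. The hypotheses are partitioned into $K$ blocks, the $K$ vectors of p-values are mutually independent, and $\Pr(P_i\le t)\le t$ for each null $i$. Then (1) holds with $N_i$ the block containing $i$. Dependence within a block is unrestricted, including that between null and non-null p-values.

We write

$$\Lambda=1+\log D,\qquad \psi(a)=\log a-1+1/a\quad(a\ge1).$$

The function $\psi$ increases from $0$ to $\infty$. Its inverse $\Psi$ satisfies $\Psi(x)\le e^{1+x}$, and $\Psi(x)-1\sim\sqrt{2x}$ as $x\downarrow0$.

### 2.2 | Self-consistency and spread

Following Blanchard and Roquain (2008), a non-empty set $S$ is *self-consistent at level $\beta$* if $p_i\le\beta|S|/n$ for all $i\in S$. The B-H rejection set $\mathrm{BH}(\beta)$ is the union of all such sets. We define the *spread* of $S$ as

$$m(S)=\frac{|S|}{\max_{1\le i\le n}|S\cap N_i|}\ \ge 1 .$$

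A set divided evenly between $m$ blocks has spread $m$. Note that $|S|\le m(S)D$.

## 3 | MAP FROM DELETED BLOCKS TO STOPPING PROBABILITIES

For a set $S$, let $s_0(S)=|S|$, and let

$$s_j(S)=\min_{i_1,\dots,i_j}\left|S\setminus(N_{i_1}\cup\dots\cup N_{i_j})\right|$$

be the number of members left after the most damaging deletion of $j$ neighbourhoods. This number is non-decreasing in $S$, non-increasing in $j$, and zero for $j\ge|S|$. Moreover,

$$s_{j+1}(S)\le s_j(S\setminus N_i),\qquad s_j(S)\ge|S|\left(1-\frac{j}{m(S)}\right).\tag{2}$$

In the block model, $s_j(S)$ is found by sorting the block counts.

B-H at level $\beta$ stops at the threshold $\beta r/n$ if at least $r$ p-values lie at or below it. We stop with a probability that depends on how well this margin survives deletion. For $r>0$, $\delta>0$ and $b\in(1,\infty]$, put

$$G(S)=\prod_{j\ge0}\min\left\{b,\ \max\left(1,\frac{s_j(S)}{r}\right)\right\},\qquad h(S)=\min\{1,\ \delta(G(S)-1)\}.\tag{3}$$

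The cap $b$ will be finite only in Section 3.4.

**Lemma 3.1.** *The function $h$ is non-decreasing in $S$ and vanishes when $|S|\le r$. For every $S$ and $i$,*

$$h(S)\le\min\left(b,\frac{|S|}{r}\right)\{h(S\setminus N_i)+\delta\}.\tag{4}$$

*Proof.* Monotonicity is inherited from $s_j$. If $|S|\le r$, all factors in (3) equal one and $h(S)=0$. Otherwise the first factor is $a=\min(b,|S|/r)>1$, and (2) gives $G(S)\le aG(S\setminus N_i)$. Hence

$$h(S)\le\min\{1,a\delta G(S\setminus N_i)\}\le a\min\{1+\delta,\delta G(S\setminus N_i)\}=a\{h(S\setminus N_i)+\delta\}.\qquad\square$$

Apart from the term $\delta$, one neighbourhood can therefore multiply the stopping probability by at most $|S|/r$. The denominator $|S|$ of the false discovery proportion cancels this gain.

### 3.1 | Algorithm and error control

Fix $\eta\in(0,1]$ before seeing the data, and put $\gamma=\alpha/(1+\eta)$ and $L=\lfloor\eta^{-1}\log n\rfloor$. For $\ell=0,\dots,L$, let

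$$r_\ell=e^{\eta\ell},\qquad t_\ell=\gamma r_\ell/n,\qquad S_\ell=\{i:p_i\le t_\ell\}.$$

For $\ell\ge1$, let $h_\ell$ be the function (3) with $r=r_\ell$, $b=\infty$ and $\delta=\delta_\ell=\eta^2\Lambda^{-1}r_\ell^{-1/\Lambda}$. Set $h_0\equiv1$ and $\delta_0=0$. Then

$$\sum_\ell\delta_\ell\le\frac{\eta^2/\Lambda}{e^{\eta/\Lambda}-1}\le\eta.\tag{5}$$

> **ALGORITHM 1** Step-up by repeated deletion
>
> **Input:** p-values, neighbourhoods, $\alpha$, $\eta$.
>
> 1. Draw independent uniform variables $U_0,\dots,U_L$ on $(0,1)$.
> 2. Find the largest $\ell$ for which $U_\ell\le h_\ell(S_\ell)$.
> 3. Return $R=S_\ell$.

**Theorem 3.2.** *Under (1), Algorithm 1 has $\mathrm{FDR}\le\alpha|\mathcal H_0|/n$.*

*Proof.* Given the data, the algorithm returns the index $\ell$ with probability

$$\pi_\ell=h_\ell(S_\ell)\prod_{k>\ell}\{1-h_k(S_k)\}.$$

Fix $i\in\mathcal H_0$, and define $\pi^i_\ell$ by replacing every $S_k$ in this formula, including $S_\ell$, by $S_k\setminus N_i$. The $\pi^i_\ell$ depend only on p-values outside $N_i$, and they sum to one because $h_0\equiv1$.

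Apply (4) to the first factor of $\pi_\ell$ and monotonicity to the others. For $i\in S_\ell$, this gives

$$\frac{\pi_\ell}{|S_\ell|}\le\frac{h_\ell(S_\ell\setminus N_i)+\delta_\ell}{r_\ell}\prod_{k>\ell}\{1-h_k(S_k\setminus N_i)\}\le\frac{\pi^i_\ell+\delta_\ell}{r_\ell}.\tag{6}$$

For $\ell=0$ we use $|S_0|\ge1=r_0$ in place of (4). By (1) and (5), the contribution of $i$ to the FDR is at most

$$\sum_\ell E\left[\mathbf 1\{P_i\le t_\ell\}\frac{\pi^i_\ell+\delta_\ell}{r_\ell}\right]\le\frac\gamma n\sum_\ell(E\pi^i_\ell+\delta_\ell)\le\frac{\gamma(1+\eta)}{n}=\frac\alpha n.\qquad\square$$

### 3.2 | Guaranteed rejections

The next result holds for every dataset and every outcome of the randomisation. The algorithm does not need to be told $m$.

**Theorem 3.3.** *The output $R$ of Algorithm 1 has the following properties.*

*(a) $\{i:p_i\le\gamma/n\}\subseteq R\subseteq\mathrm{BH}(\gamma)$.*

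*(b) Let $a\ge1$, and let $S$ be self-consistent at level $\gamma/(e^\eta a)$. Then $S\subseteq R$ provided that*

$$\prod_{j\ge0}\max\left\{1,\frac{a\,s_j(S)}{|S|}\right\}\ge1+\frac{\Lambda|S|^{1/\Lambda}}{\eta^2}.\tag{7}$$

*(c) For every $m\ge1$, $R$ contains each set of spread at least $m$ that is self-consistent at level $\alpha/c_\eta(m)$, where*

$$c_\eta(m)=(1+\eta)\,e^\eta\,\Psi\left(\frac{\log(4\Lambda m/\eta^2)}{m}\right).\tag{8}$$

*In particular, $c_1(m)\le60\Lambda^{1/m}$.*

*Proof.* (a) The sets $S_\ell$ increase with $\ell$, so $S_0\subseteq R$. If the algorithm returns a non-empty $S_\ell$, then $|S_\ell|\ge r_\ell$. Thus $S_\ell$ is self-consistent at level $\gamma$.

(b) Let $\ell\ge0$ be the least integer with $e^{\eta\ell}\ge|S|/(e^\eta a)$. If $\ell=0$, then $S\subseteq S_0\subseteq R$. Otherwise $e^{\eta\ell}<|S|/a\le n$, so $\ell\le L$ and $S\subseteq S_\ell$. At this index, $G(S_\ell)$ is at least the left side of (7). Since $r_\ell\le|S|$, the right side of (7) is at least $1+1/\delta_\ell$. Hence $h_\ell(S_\ell)=1$, and the returned index is at least $\ell$.

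(c) The function $c_\eta$ decreases on $[1,\infty)$, because $4\Lambda/\eta^2>e$. We may therefore take $m=m(S)$. Let $a$ be the value of $\Psi$ in (8). By (2), the logarithm of the left side of (7) is at least

$$\sum_{j\ge0}\log\max\{1,a(1-j/m)\}\ge\int_0^{m(1-1/a)}\log\{a(1-x/m)\}\,dx=m\psi(a)=\log\frac{4\Lambda m}{\eta^2}.$$

Also $|S|^{1/\Lambda}\le(mD)^{1/\Lambda}\le em$. So (7) holds, and (b) applies. Finally,

$$c_1(m)\le2e^2(4m)^{1/m}\Lambda^{1/m}\le8e^2\Lambda^{1/m}<60\Lambda^{1/m}.\qquad\square$$

In particular, whenever $\mathrm{BH}(\alpha/c_\eta(m))$ has spread at least $m$,

$$\mathrm{BH}(\alpha/c_\eta(m))\subseteq R\subseteq\mathrm{BH}(\alpha).$$

### 3.3 | Removal of randomisation

Averaging gives a deterministic procedure with a weaker guarantee. The construction is the e-BH procedure of Wang and Ramdas (2022), used for derandomisation as in Ren and Barber (2024).

Take the probabilities $\pi_\ell$ from Algorithm 1 at a fixed level $\alpha_0\le\alpha$, and put

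$$\phi_i=\sum_{\ell:\,i\in S_\ell}\frac{\pi_\ell}{|S_\ell|}.$$

Let $R^\dagger$ be the union of all non-empty sets $T$ such that $\phi_i\ge\alpha_0/(\alpha|T|)$ for every $i\in T$.

**Corollary 3.4.** *Under (1), $R^\dagger$ has FDR at most $\alpha$. It contains every set $S$ whose rejection is guaranteed by Theorem 3.3 at level $\alpha_0$ and which satisfies $|S|\ge(\alpha_0/\alpha)|\mathrm{BH}(\alpha_0)|$.*

*Proof.* Each $i\in R^\dagger$ has $1/|R^\dagger|\le(\alpha/\alpha_0)\phi_i$, and $\sum_{i\in\mathcal H_0}E\phi_i\le\alpha_0$ by Theorem 3.2. This proves the first claim. For the second, $S\subseteq R\subseteq\mathrm{BH}(\alpha_0)$ always. Hence $\phi_i\ge1/|\mathrm{BH}(\alpha_0)|\ge\alpha_0/(\alpha|S|)$ for $i\in S$. $\square$

### 3.4 | Covariate-dependent rejection regions

Suppose that each hypothesis has a real covariate $Q_i$, such as a p-value for a second trait. We assume

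$$\Pr(P_i\le t\mid Q_1,\dots,Q_n,\ P_j:j\notin N_i)\le t\qquad(i\in\mathcal H_0,\ t\ge0).\tag{9}$$

This follows from (1) if the covariates come from an independent study. They may be arbitrarily dependent among themselves.

Label the hypotheses so that $q_1\le\dots\le q_n$. A *monotone region* is a sequence of thresholds $\tau_1\ge\dots\ge\tau_n\ge0$. It *supports $S$ at level $\beta$* if

$$p_i\le\tau_i\quad(i\in S),\qquad\sum_{i=1}^n\tau_i\le\beta|S|.$$

Constant thresholds recover self-consistency. In the next theorem, the competing region may be chosen after seeing all the data.

**Theorem 3.5.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. There is a randomised procedure with FDR at most $\alpha$ under (9) which, on every dataset, makes at least $e^{-2\varepsilon}|S|$ rejections for each set $S$ that is supported at level $e^{-8\varepsilon}\alpha$ by a monotone region and has*

$$m(S)\ge7\varepsilon^{-3}\log(n/\varepsilon).$$

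The construction and proof are in Appendix A.4. The theorem needs many neighbourhoods, and the procedure searches $(n/\varepsilon)^{O(1/\varepsilon)}$ regions.

With few blocks, Algorithm 1 can be applied directly to v-values. Split the blocks into two groups, and fit the cFDR regions for each group on the other. Suppose that the $(P,Q)$ pairs are independent between blocks and that their null distribution is known. Conditionally on the fitting group, the v-values are then valid p-values (Liley and Wallace, 2021, Theorem 3.1), and they follow the block model. Running Algorithm 1 in each group at level $\alpha/2$ gives overall FDR at most $\alpha$, since the false discovery proportion of a union is at most the sum of the two proportions.

## 4 | RELATION TO OTHER METHODS

### 4.1 | Procedures for blocks and graphs

The closest work is that of Nguyen and Fithian (2025), who control the FDR under a known dependency graph and perform well in simulations with sparse graphs. Their graph-adapted procedures return self-consistent sets and are *neighbour-blind*: the decision on $i$ is unchanged if the other p-values in $N_i$ are replaced by one. Our proof also compares the data with a version in which $N_i$ is masked, but it requires only inequality (6).

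The difference matters for large blocks. With $K$ blocks of size $D$, a self-consistent, neighbour-blind procedure rejects nothing if all p-values exceed $\alpha/D$. To see this, suppose that it rejects something. Whenever a rejected hypothesis shares its block with other p-values below one, replace those p-values by one. That hypothesis remains rejected. After at most $K$ steps, the rejection set is non-empty and has at most one member per block. Self-consistency then forces a p-value to be at most $\alpha K/n=\alpha/D$.

Taking all p-values equal shows that the worst-case penalty of these procedures is at least $D$, even for lists of spread $K$. For such lists, Theorem 3.3 gives a penalty of order $(\log D)^{1/K}$.

Guo and Sarkar (2020) use thresholds proportional to the number of significant blocks. Conditional calibration with random pruning (Fithian and Lei, 2022) gives further valid procedures, and the lower bounds of Section 5 apply to these too. For learnt weights under arbitrary dependence within blocks, Ignatiadis and Huber (2021) obtain FDR control with a correction of Benjamini–Yekutieli type. Bounds for B-H that are free of $n$ are available when the null p-values are independent or positively dependent (Dwork et al., 2021; Su, 2018), which we do not assume.

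### 4.2 | Randomised selection

Scanning thresholds with random stopping resembles the sparse vector technique of differential privacy (Dwork et al., 2009). The multiplicative form of (3) resembles the exponential mechanism (McSherry and Talwar, 2007). Domination by a reference distribution that ignores part of the data, as in (6), is the idea behind maximal leakage (Issa et al., 2020). The new element here is to let the permitted influence of a block equal the observed B-H margin. Xu and Ramdas (2023) study other uses of randomisation under dependence.

## 5 | ASSESSMENT OF PERFORMANCE

We now compare our guarantees with those of all other procedures. In this section, a possibly randomised procedure is *valid* if its FDR is at most $\alpha$ for every null set and every distribution in the block model.

### 5.1 | No valid procedure has a penalty of smaller order

Take $K$ blocks of size $D$ and an integer $1\le m\le K$. Let $c^*$ be the infimum of those $c\ge1$ for which some valid procedure has the following property:

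> On every dataset containing a set of spread at least $m$ that is self-consistent at level $\alpha/c$, the procedure makes at least one rejection with probability one.

The procedure may depend on $K$, $D$, $m$ and $\alpha$. This requirement is much weaker than rejecting the whole set.

**Theorem 5.1.** *Let $0<\alpha\le1/2$. In (b) and (c), $K$, $m$ and $\alpha$ may vary with $D$.*

*(a) For all $D\ge4096$ and $1\le m\le K$,*

$$\tfrac1{20}(1+\log D)^{1/m}\le c^*\le60(1+\log D)^{1/m}.$$

*(b) As $D\to\infty$, we have $c^*\to1$ if and only if $m/\log\log D\to\infty$.*

*(c) If $D\to\infty$, $m/K\to0$ and $\log m=o(\log\log D)$, then*

$$\log c^*-1+\frac1{c^*}\ \sim\ \frac{\log\log D}{m}.$$

*All the upper bounds are attained by Algorithm 1, with $\eta=1$ in (a) and $\eta=1/m$ in (b) and (c).*

Under the conditions of (c), $c^*\to\Psi(x)$ if $(\log\log D)/m\to x\in(0,\infty)$. If this ratio tends to zero instead, then

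$$c^*-1\sim\sqrt{\frac{2\log\log D}{m}}.$$

The proof is in Appendix A.2. It constructs data in which every hypothesis has a substantial posterior probability of being null, but a well-spread, self-consistent set is likely to appear by chance.

### 5.2 | The product criterion also gives the correct order for uneven lists

Let $w_1\ge\dots\ge w_K\ge0$ sum to one. A set $S$ has *shape* $w$ if its ordered block counts are $|S|w_1,\dots,|S|w_K$. Define $c^*(w)$ as above, with 'shape $w$' in place of 'spread at least $m$'. Put

$$c^\circ(w)=\min_{j:\,w_j>0}\left(\frac{\Lambda}{w_1\cdots w_j}\right)^{1/j}.$$

**Theorem 5.2.** *Let $\alpha\le1/2$ and $D\ge4096$, and suppose that the $w_k$ have a common denominator $W\le\sqrt D$. Then*

$$\frac{c^\circ(w)}{27K}\le c^*(w)\le22K\,c^\circ(w).$$

*The upper bound is attained by Algorithm 1 with $\eta=1$.*

For fixed $K$, one procedure therefore has the optimal order for all these shapes at once, even if the shapes vary with $D$. The proof is in Appendix A.3.

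### 5.3 | Competing with monotone regions requires logarithmic spread

**Proposition 5.3.** *Take blocks of sizes $4,4^2,\dots,4^K$, with covariate $k/K$ throughout block $k$. Let $\alpha\le1/4$ and $0<\beta\le1$, and let $1\le m\le K$ be an integer. Suppose that a valid procedure makes a rejection with probability one whenever a monotone region supports a set of spread at least $m$ at level $\beta$. Then $\beta\le4\alpha m/K$.*

Here $K$ is of order $\log n$. For fixed $\varepsilon$, the order $\log n$ in Theorem 3.5 therefore cannot be reduced. The proof is in Appendix A.4.

### 5.4 | Summary of the motivating example

Take $K=22$, $D=45{,}000$ and $\eta=0.1$. For an evenly divided set and $a=22/8$, the left side of (7) is $\prod_{k=9}^{22}(k/8)>6300$. The right side is below 3900 for every $|S|\le n$. Algorithm 1 therefore rejects every evenly divided set that is self-consistent at level $\alpha/3.35$. The Benjamini–Yekutieli procedure works at level $\alpha/14.4$.

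Finer independence assumptions reduce the penalty further. With $D=1000$, $m=500$ and $\eta=0.01$, formula (8) gives a penalty below 1.37.

## 6 | DISCUSSION

The cost of unknown dependence within blocks is governed by how many independent blocks support the discoveries. One block costs a logarithm, and $m$ blocks cost its $m$th root. The cost vanishes once $m$ is large compared with $\log\log D$. Spread is observable, so it need not be assumed: error control holds regardless, and the guarantee on rejections improves as the discoveries become more widely spread.

The lower bounds concern guarantees that hold on every dataset. Like the examples showing sharpness of the Benjamini–Yekutieli factor, they use strong and unusual dependence. They do not show that B-H fails on typical genetic data. We have not optimised the constants or compared average power by simulation.

Two questions remain open. We do not know whether a deterministic procedure can attain the $m$th root on every dataset, since Corollary 3.4 needs an additional condition on the size of the B-H list. Also, when $m$ is comparable with $K$, we have determined the order of the penalty and when it tends to one, but not its sharp asymptotic form.

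## APPENDIX

### A.1 | A bound on the probability of any rejection

**Lemma A.1.** *Let the blocks have sizes $D_1,\dots,D_K$, and let $0<\epsilon\le1/4$ and $0<\theta\le2/3$. Let $X\in(0,1]^n$ be a random vector whose blocks are independent, with exchangeable coordinates within each block. Suppose that block $k$ always has at most $\epsilon D_k$ coordinates below one, and that*

$$\Pr(X_i\le t)\le(1-\epsilon)t/\theta\qquad(1\le i\le n,\ 0\le t<1).$$

*Then every valid procedure satisfies $\theta\Pr\{R(X)\ne\emptyset\}\le\alpha$.*

*Proof.* Independently for each block $k$, draw three independent objects:

- a uniformly chosen subset $A_k$ of the block, of size $\lfloor\epsilon D_k\rfloor$;
- a Bernoulli$(\theta)$ variable $Z_k$;
- a multiset $Y_k$, distributed as the values below one in block $k$ of $X$.

Declare the hypotheses in $A_k$ non-null and the rest null. Place the values in $Y_k$ at uniformly chosen distinct positions in the block, outside $A_k$ if $Z_k=1$ and inside $A_k$ if $Z_k=0$. Fill the other positions with ones, and call the resulting vector $P$.

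Given $A=(A_1,\dots,A_K)$, the blocks are independent. For a null $i$ in block $k$ and $t<1$,

$$\Pr(P_i\le t\mid A)=\frac{\theta D_k\Pr(X_i\le t)}{D_k-|A_k|}\le t.$$

The conditional distribution thus belongs to the block model. Averaging over $A$, the expected false discovery proportion is at most $\alpha$.

Given only $(Y,Z)$, the arrangement in each block is uniform, by the symmetry of $A_k$. Thus $P$ has the distribution of $X$ and is independent of $Z$. Given $P$, a hypothesis with $P_i<1$ is consequently null with probability exactly $\theta$.

Block $k$ also has at least $(1-\epsilon)D_k$ coordinates equal to one, of which at most $\epsilon D_k$ are non-null. By symmetry, each of them is null with conditional probability at least $1-\epsilon/(1-\epsilon)\ge2/3\ge\theta$.

Given $P$ and the procedure's randomisation, the expected false discovery proportion is therefore at least $\theta\mathbf 1\{R\ne\emptyset\}$. Taking expectations proves the lemma. $\square$

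### A.2 | Proof of Theorem 5.1

*Upper bounds.* Theorems 3.2 and 3.3 give $c^*\le c_\eta(m)$. The choice $\eta=1$ gives the upper bound in (a). The choice $\eta=1/m$ gives

$$c^*\le e^{2/m}\,\Psi\{\log(4\Lambda m^3)/m\}.$$

Since $\psi(xa)\le\psi(a)+\log x$ for $x,a\ge1$, it follows that

$$m\psi(c^*)\le\log(4\Lambda m^3)+2.\tag{A.1}$$

This proves the 'if' part of (b) and the upper bound in (c).

*A general lower bound.* Suppose that a valid procedure has the property in Section 5.1 at level $\beta=\alpha/c$. Choose an integer $B\ge4$ such that $M=\lfloor\log D/\log B\rfloor-1\ge1$. Choose $a\ge1$, and put

$$\epsilon=\frac1B,\qquad\rho=\frac{m}{aK},\qquad x_\ell=\frac{\beta mB^{\ell-1}}{n}\quad(1\le\ell\le M).$$

Independently for each block and each $\ell$, with probability $\rho$ give the block $B^{\ell-1}$ copies of the value $x_\ell$. Fill the rest of each block with ones and permute it uniformly. Call the result $X$.

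Each $x_\ell$ is below one, and each block has at most $B^M\le\epsilon D$ values below one. Moreover,

$$\Pr(X_i\le x_\ell)\le\frac{\rho B^{\ell-1}}{(1-\epsilon)D}=\frac{x_\ell}{(1-\epsilon)a\beta}.$$

Below one, the distribution function of $X_i$ changes only at the points $x_\ell$. Lemma A.1 therefore applies with $\theta=\min\{2/3,(1-\epsilon)^2a\beta\}$.

If $m$ blocks receive the same value $x_\ell$, those copies form a set of spread $m$ that is self-consistent at level $\beta$. For each $\ell$ independently, this happens with probability

$$f(a)=\Pr\{\mathrm{Bin}(K,m/(aK))\ge m\}.$$

If $Mf(a)\ge y\ge2$, the procedure thus makes a rejection with probability at least $1-e^{-y}$, and the lemma gives $\theta(1-e^{-y})\le\alpha$. As $\tfrac23(1-e^{-2})>\tfrac12\ge\alpha$, we must have $\theta=(1-\epsilon)^2a\beta$. We conclude that

$$Mf(a)\ge y\ge2\quad\Longrightarrow\quad c^*\ge(1-1/B)^2(1-e^{-y})\,a.\tag{A.2}$$

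*Parts (a) and (b).* A binomial distribution with integer mean has that mean as a median (Kaas and Buhrman, 1980), so $f(1)\ge1/2$. Retain each success independently with probability $1/a$. Any $m$ specified successes are all retained with probability $a^{-m}$, so $f(a)\ge a^{-m}/2$. Hence (A.2) applies with $a=(M/(2y))^{1/m}$ whenever $M\ge2y$.

For (a), take $B=4$ and $y=2$. When $D\ge4096$, we have $M\ge4$ and $M\ge\frac23\log_4D$, which gives $M/4\ge\Lambda/9.6$. Therefore

$$c^*\ge0.486\,(\Lambda/9.6)^{1/m}\ge\Lambda^{1/m}/20.$$

For (b), suppose that $m\le C\log\log D$ along a subsequence, for some constant $C$. For fixed $B$ and $y$, we have $\log(M/(2y))\sim\log\log D$. Along the subsequence,

$$\liminf c^*\ge(1-1/B)^2(1-e^{-y})e^{1/C},$$

which exceeds one when $B$ and $y$ are large.

*Part (c).* Put $\kappa=m/K<1$ and $g(k)=k^ke^{-k}/k!$. The sequence $g$ is decreasing, and $g(m)\ge1/(e\sqrt m)$ by Stirling's inequality. Hence

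$$\Pr\{\mathrm{Bin}(K,\kappa)=m\}=\frac{g(m)g(K-m)}{g(K)}\ge\frac1{e\sqrt m}.$$

Put $v=1-1/a$ and $z=\kappa v/(1-\kappa)$. Changing the success probability from $\kappa$ to $\kappa/a$ multiplies this point probability by $a^{-m}(1+z)^{K-m}$. We have $\log(1+z)\ge z-z^2/2$ and $\psi(a)=-\log(1-v)-v\ge v^2/2$. The logarithm of the multiplier is therefore at least

$$-m\psi(a)-\frac{m\kappa v^2}{2(1-\kappa)}\ge-\frac{m\psi(a)}{1-\kappa}.$$

Thus

$$f(a)\ge\frac1{e\sqrt m}\exp\left\{-\frac{m\psi(a)}{1-\kappa}\right\}.\tag{A.3}$$

Take $B=4m$ and $y=\log(8m)>2$, and define $a$ by

$$m\psi(a)=(1-\kappa)\log\frac{M}{ey\sqrt m}.$$

Under the assumptions of (c), the right side is $(1+o(1))\log\log D$, so $a$ is eventually well defined. By (A.3), $Mf(a)\ge y$. Then (A.2) gives

$$c^*\ge\left(1-\frac5{8m}\right)a\ge e^{-1/m}a.$$

It follows that $m\psi(c^*)\ge m\psi(a)-1=(1+o(1))\log\log D$. Together with (A.1), this proves (c). $\square$

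### A.3 | Proof of Theorem 5.2

Write $c^\circ=c^\circ(w)$. For $a>0$, put

$$F(a)=\prod_{k=1}^K\max(1,aw_k)=\max_{0\le j\le K}a^jw_1\cdots w_j.$$

Then $F(c^\circ)=\Lambda>1$. For $x\ge1$, the second expression gives $F(xc^\circ)\ge x\Lambda$ and $F(c^\circ/x)\le\max(1,\Lambda/x)$.

For the upper bound, take $\eta=1$ and $a=4Kc^\circ\ge1$. A set of shape $w$ has $s_j(S)\ge|S|w_{j+1}$ for $j<K$, so the left side of (7) is at least $F(a)\ge4K\Lambda$. Since $|S|\le KD$, the right side is at most $1+eK\Lambda$. Theorem 3.3(b) gives $c^*(w)\le2ea\le22Kc^\circ$.

For the lower bound, suppose that a valid procedure has the required property at level $\beta=\alpha/c$. Take $M=\lfloor\log_4\sqrt D\rfloor-1$ and $a=c^\circ/13$. For $D\ge4096$, we have $M\ge2$ and $M\ge2\Lambda/13$, so $M/F(a)\ge2$.

Independently for each block $k$ and each $1\le\ell\le M$, with probability $1/\max(1,aw_k)$ give the block $4^{\ell-1}Ww_k$ copies of $x_\ell=\beta4^{\ell-1}W/n$. Fill with ones and permute as before. Each block has at most $4^MW\le D/4$ values below one, and

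$$\Pr(X_i\le x_\ell)\le\frac43\cdot\frac{4^{\ell-1}W}{aD}=\frac{4Kx_\ell}{3a\beta}.$$

Lemma A.1 applies with $\epsilon=1/4$ and $\theta=\min\{2/3,9a\beta/(16K)\}$.

For each $\ell$, all blocks receive their copies with probability $1/F(a)$. The copies then form a set of shape $w$ that is self-consistent at level $\beta$. A rejection therefore occurs with probability at least $1-e^{-2}$. As in (A.2),

$$c\ge\frac{9(1-e^{-2})\,a}{16K}\ge\frac{c^\circ}{27K}.\qquad\square$$

### A.4 | Monotone rejection regions

We first reduce to finitely many regions by geometric rounding, a standard device for monotone densities (Birgé, 1987).

**Lemma A.2.** *Let $0<\varepsilon\le1/2$ and $J=\lceil\varepsilon^{-1}\log(n/\varepsilon)\rceil$. There is a family $\mathcal U$ of at most $4^{J+1}$ probability vectors such that every non-increasing vector $w\in[0,1]^n$ with $\sum_iw_i\le1$ satisfies $w\le e^{3\varepsilon}u$ for some $u\in\mathcal U$.*

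*Proof.* Round each $w_i$ up to the nearest of $1,e^{-\varepsilon},\dots,e^{-J\varepsilon}$. The new vector has sum at most $e^\varepsilon+\varepsilon\le e^{2\varepsilon}$. Its upper level sets at these $J+1$ values are nested initial segments.

Lengthen each non-empty segment to the nearest length of the form $\min(n,\lfloor e^{\varepsilon j}\rfloor)$, with $0\le j\le J$. This preserves nesting and multiplies each length by at most $e^\varepsilon$. The resulting vector dominates $w$ and has sum at most $e^{3\varepsilon}$.

That vector is determined by a non-decreasing sequence of $J+1$ lengths, drawn from at most $J+2$ values. There are at most $\binom{2J+2}{J+1}\le4^{J+1}$ such sequences. Normalising the vectors gives $\mathcal U$. $\square$

*Proof of Theorem 3.5.* Condition on the covariates. List the $M=n|\mathcal U|$ pairs $(k,u)\in\{1,\dots,n\}\times\mathcal U$ in non-increasing order of $k$, and call the $\ell$th pair $(k_\ell,u^\ell)$. In this proof, put

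$$\gamma=e^{-3\varepsilon}\alpha,\qquad r_\ell=e^{-2\varepsilon}k_\ell,\qquad S_\ell=\{i:p_i\le\gamma r_\ell u^\ell_i\}.$$

Define $h_\ell$ by (3), with $r=r_\ell$, $b=e^\varepsilon$ and $\delta=\varepsilon/M$. Visit $\ell=1,\dots,M$ in turn. At each step, stop and reject $S_\ell$ with probability $h_\ell(S_\ell)$. If no stop occurs, reject nothing.

*Error control.* Write $H_\ell=h_\ell(S_\ell)$, $H^i_\ell=h_\ell(S_\ell\setminus N_i)$ and

$$\nu^i_\ell=(H^i_\ell+\delta)\prod_{j<\ell}(1-H^i_j).$$

The argument for the first inequality in (6), followed by (9), gives

$$\mathrm{FDR}\le\gamma\,E\sum_\ell\sum_iu^\ell_i\nu^i_\ell.\tag{A.4}$$

The weights now depend on $\ell$, so we need a bound on $\nu^i_\ell$ that is free of $i$. Put $g_\ell=\max(0,H_\ell/b-\delta)$. By Lemma 3.1,

$$g_\ell\le H^i_\ell\le H_\ell\le b(g_\ell+\delta).$$

Consequently,

$$\nu^i_\ell\le b\,g_\ell\prod_{j<\ell}(1-g_j)+(b+1)\delta.$$

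Each $u^\ell$ sums to one, and $\sum_\ell g_\ell\prod_{j<\ell}(1-g_j)\le1$. Hence (A.4) is at most

$$\gamma\{b+(b+1)\varepsilon\}\le\gamma e^\varepsilon(1+2\varepsilon)\le\alpha.$$

*Number of rejections.* Let $\tau$ support $S$ at level $\beta=e^{-8\varepsilon}\alpha$, and write $m=m(S)$. Lemma A.2, applied to $\tau/(\beta|S|)$, gives $u\in\mathcal U$ with $\tau\le\gamma e^{-2\varepsilon}|S|u$. If $\ell$ indexes the pair $(|S|,u)$, then $S\subseteq S_\ell$.

For $0\le j\le m(1-e^{-\varepsilon})$, (2) gives

$$s_j(S_\ell)/r_\ell\ge e^{2\varepsilon}(1-j/m)\ge b.$$

There are at least $m\varepsilon/2$ such integers $j$, so $\log G(S_\ell)\ge m\varepsilon^2/2$. Put $\lambda=\log(n/\varepsilon)\ge\log4$. Then

$$\log(1+1/\delta)\le\log2+\lambda+(\lambda/\varepsilon+2)\log4\le3.5\,\lambda/\varepsilon\le m\varepsilon^2/2.$$

Thus $H_\ell=1$, and the procedure stops at some $\ell'\le\ell$. A stop requires $|S_{\ell'}|>r_{\ell'}$, and $r_{\ell'}\ge r_\ell=e^{-2\varepsilon}|S|$. $\square$

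*Proof of Proposition 5.3.* Independently for each block $k$, with probability $m/K$ give one uniformly chosen coordinate the value $x_k=\frac34\beta4^{-k}$. Set all other coordinates to one. Lemma A.1 applies with $\epsilon=1/4$ and $\theta=\min\{2/3,9\beta K/(16m)\}$.

With probability at least $1/2$, at least $m$ blocks receive a value below one. Choose $m$ of them, and let $S$ consist of the corresponding hypotheses, so that $m(S)=m$. Give block $j$ the threshold $\max\{x_k:k\ge j,\ k\text{ chosen}\}$, or zero if there is no such $k$. This monotone region contains $S$, and its thresholds sum to at most

$$\sum_{k\text{ chosen}}x_k\sum_{j\le k}4^j\le\beta m.$$

It therefore supports $S$ at level $\beta$, and the procedure must make a rejection. The lemma gives $\theta\le2\alpha\le1/2$. Hence $9\beta K/(16m)\le2\alpha$, and so $\beta\le4\alpha m/K$. $\square$
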